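# Minimax Log-Optimal Bayes-Assisted Confidence Sequences for Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-assisted confidence sequence tests each candidate mean by placing the bet that is log-optimal under a working predictive distribution. Kilian, Cortinovis and Caron proved that, with truncated stakes, a consistent predictive loses $o(n)$ in expected log-evidence against an oracle, and that their mixture Dirichlet-process predictive loses $O(\sqrt n)$. We remove the truncation and determine the minimax loss up to an additive constant. Take a Dirichlet-process predictive with prior guess $\mathbb H$, concentration $\kappa$, and half a pseudo-observation at each endpoint. Its loss is at most $\frac12\log(1+n/\kappa)+34$ whenever the true law satisfies $\mathrm{KL}(\mathbb H\|\mathbb P^*)\le1/\kappa$. For $\kappa=0$, it is at most $\frac12\log(1+n)+30$ for every law. Both bounds follow from one oracle inequality, which holds for all priors, candidate means and bounded stopping times. No e-process improves these worst-case bounds by more than a universal constant, provided, in the first case, that the optimal bet under $\mathbb H$ is interior and $\kappa$ is large enough. We also sharpen the theorem for arbitrary predictives, and obtain a loss of at most $\frac12\log n+O(1)$ for the mixture Dirichlet-process and empirical-likelihood constructions.

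## 1 Introduction

An analyst who inspects data as they arrive needs intervals that are valid at all sample sizes at once. For i.i.d. observations $X_1,X_2,\ldots$ in $[0,1]$, with law $\mathbb P^*$ and mean $\mu^*$, a *confidence sequence* satisfies
$$\mathbb P^*(\mu^*\in C_{\alpha,n}\text{ for all }n\ge1)\ge1-\alpha .$$
One way to obtain such a sequence is to bet against every candidate mean and discard a candidate when the wealth exceeds $1/\alpha$ [2]. Faster growth of the wealth means earlier exclusion of false candidates.

Kilian, Cortinovis and Caron [1] choose each bet by maximising expected log-growth under a Bayesian or pseudo-Bayesian predictive. Call the resulting shortfall in expected log-wealth, relative to an oracle that knows $\mathbb P^*$, the *regret*. Their main theorem states that the regret is $o(n)$ if the predictive is Wasserstein-consistent. Their finite-sample bound gives $O(\sqrt n)$ for a mixture Dirichlet-process (MDP) predictive.

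That theorem leaves three questions open. First, both the bettor and the oracle use truncated stakes, and the bound diverges when the truncation is removed or the candidate mean approaches an endpoint. Second, the rate is far from the $\frac12\log n$ achieved by mixture methods. Third, the bounds for their constructions do not improve when the prior is accurate, although this is the purpose of the method.

We address all three. Our contributions are the following.

- We bound the regret of an arbitrary predictive with truncated stakes. The bound implies the log-growth conclusions of [1, Theorem 1] and has the optimal leading term $\frac12\log n$ (Theorem 1).
- For a Dirichlet-process predictive without truncation, we prove an oracle inequality with universal constants. It quantifies the gain from an accurate prior and the cost of an inaccurate one (Theorem 2, our main result).
- We prove a lower bound for all e-variables that matches this inequality up to an additive constant (Theorem 3).
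- We obtain logarithmic regret for the MDP, BETEL and RETEL predictives of [1], and show that RETEL needs no truncation (Propositions 1 and 2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Related work

**Plug-in betting.** The GRAPA rule [2] bets according to the empirical distribution, and [1] replaces that distribution by a general predictive. Flynn, Larsson and Ramdas [3] give general conditions for first-order optimality of Bayesian plug-in rules. Grünwald and de Rooij [4] find the $\log n$ coefficient of plug-in codes in exponential families, for a fixed data distribution.

For $\kappa=0$, the rule in Theorem 2 is follow-the-regularised-leader with a logarithmic barrier. On binary data it is the Krichevsky–Trofimov estimator [5], whose regret is classical. In adversarial portfolio selection this algorithm does not attain the optimal regret [6]. The closest i.i.d. result is [7, Section 4.1], set in a more general multivariate problem. It gives a uniform $O(\log n)$ bound with a coefficient larger than the optimal one and, separately, the asymptotically sharp coefficient. In the scalar problem, Theorem 2 gives the sharp coefficient together with a universal remainder, and it allows an arbitrary prior.

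**Mixtures of constant bets.** The universal portfolio is within $\frac12\log(n+1)+\log2$ of the best constant bet on every sequence [8]. This yields confidence sequences [9] and log-optimality without truncation [10], but the guarantee makes no use of prior information. Mixing distributions adapted to alternatives near the null are studied in [11, 12]. For regular parametric models, Clarke and Barron [13] describe asymptotically how the prior enters the regret of a mixture. Theorem 2 is a nonasymptotic, nonparametric counterpart for a plug-in rule.

**Tools.** Expressing the tails of an M-estimator through its monotone score is classical [14]. Lemma 2 is a renewal bound in the spirit of [15] and rests on Kingman's inequality [16]. The comparison of growth loss with relative entropy is due to Barron and Cover [17]. Theorem 3 uses the standard mutual-information argument of universal coding; see [13]. The new step is to integrate the renewal bound over all stakes, with control of the errors up to the boundary.

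## 3 Background on betting martingales and regret

**Test martingales.** Fix a candidate mean $\mu\in(0,1)$. For $b\in[0,1]$, let
$$f_b(x)=b\,\frac x\mu+(1-b)\frac{1-x}{1-\mu}=1+\lambda(x-\mu),\qquad \lambda=\frac{b-\mu}{\mu(1-\mu)} .$$
The constraint $\lambda\in[-c/(1-\mu),c/\mu]$ of [1] becomes
$$b\in\mathcal B_c=[(1-c)\mu,\ \mu+c(1-\mu)].$$
We allow $c\in(0,1]$, where $c=1$ means no truncation.

Let $\mathcal F_n=\sigma(X_{1:n})$, and let $\mathbb Q_{n+1|n}$ be an $\mathcal F_n$-measurable distribution on $[0,1]$. The predictive-assisted martingale is defined, with a measurable choice of maximiser, by
$$\widehat b_{n+1}\in\arg\max_{b\in\mathcal B_c}\int\log f_b\,d\mathbb Q_{n+1|n},\qquad W_n(\mu)=\prod_{i=1}^nf_{\widehat b_i}(X_i).$$
By Ville's inequality, $C_{\alpha,n}=\{\mu:W_n(\mu)\le1/\alpha\}$ is a confidence sequence for any predictive [1, Proposition 2].

**The oracle.** For a law $\mathbb P$, write $M_{\mathbb P}(b)=\int\log f_b\,d\mathbb P$, and put $M=M_{\mathbb P^*}$. We assume $\mathbb P^*\ne\delta_\mu$, since otherwise every factor equals one. Then $M$ has a unique maximiser $b^*$ on $\mathcal B_c$. Its first-order condition is
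$$\mathbb E[f_b(X_1)/f_{b^*}(X_1)]\le1\qquad(b\in\mathcal B_c).\tag{1}$$
For $c=1$, the oracle growth rate is $\mathrm{KL}_{\inf}(\mathbb P^*,\mu):=\max_{[0,1]}M$. It equals the smallest relative entropy from $\mathbb P^*$ to a law on $[0,1]$ with mean $\mu$ [18].

**Regret.** For a bounded stopping time $\tau$, define
$$R_\tau=M(b^*)\,\mathbb E\tau-\mathbb E\log W_\tau(\mu).$$
Asymptotic log-optimality in the sense of [1] means $R_n=o(n)$.

The regret also controls the realised wealth. Let $W_n^*=\prod_{i\le n}f_{b^*}(X_i)$. By (1), $\mathbb E[W_n/W_n^*]\le1$, so $\mathbb E|\log W_n^*-\log W_n|\le R_n+2$. Hence $R_n=o(n)$ implies $n^{-1}\log W_n\to M(b^*)$ in $L^1$ and in probability.

## 4 Sharp regret bounds for predictive-assisted test martingales

Let $\mathbb P_n$ be the empirical distribution and $\mathcal W_1$ the Wasserstein-1 distance. We begin in the setting of [1].

**Theorem 1 (Arbitrary predictives).** *Let $c<1$. There is a constant $C_{\mu,c}$, depending only on $\mu$ and $c$, with the following property. Take any $\mathbb P^*$, any predictive sequence and any $K\ge0$, and set*
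$$A_n=\sum_{i=1}^{n-1}\mathbb E\Big[\big(\mathcal W_1(\mathbb Q_{i+1|i},\mathbb P_i)-K/i\big)^+\Big].$$
*Then every stopping time $\tau\le n$ satisfies*
$$R_\tau\le\tfrac12\log(1+\mathbb E\tau)+C_{\mu,c}\Big(1+K+A_n+\sqrt{A_n\log(1+\mathbb E\tau)}\Big).$$

A Wasserstein-consistent predictive has $A_n=o(n)$, which recovers the log-growth conclusions of [1, Theorem 1]. For the constructions in Section 5, $A_n$ is bounded for a suitable $K$.

Consistency is not enough when $c=1$. For example, the empirical predictive has infinite regret on nondegenerate Bernoulli data, because it stakes everything after one observation. We therefore use
$$\mathbb Q_{n+1|n}=\frac{\kappa\mathbb H+\frac12(\delta_0+\delta_1)+\sum_{i=1}^n\delta_{X_i}}{\kappa+1+n},\qquad n\ge0,\tag{2}$$
where $\kappa\ge0$ and $\mathbb H$ is any law on $[0,1]$. This is the posterior predictive of a Dirichlet process with base measure $\kappa\mathbb H+\frac12(\delta_0+\delta_1)$. The endpoint atoms are those of [5], which also appear in the RETEL regulariser of [1].

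We measure the error of the prior guess by
$$\Delta=\max_{b\in[0,1]}M_{\mathbb H}(b)-M_{\mathbb H}(b^*),\qquad h^2=\int\big(\sqrt{d\mathbb H}-\sqrt{d\mathbb P^*}\big)^2\le2 .$$
Both are at most $\mathrm{KL}(\mathbb H\|\mathbb P^*)$. For $h^2$ this is standard, and for $\Delta$ it follows from (1) and the Donsker–Varadhan inequality. Unlike the relative entropy, $\Delta$ is finite for every $\mathbb P^*$ when $\mathbb H$ is, for instance, a beta distribution. Let
$$\Psi(t)=t+2\log(1+2t)+30 .$$

**Theorem 2 (Oracle inequality without truncation).** *Let $c=1$ and use the predictive (2). For every $\mathbb P^*$, $\mu$, $\mathbb H$, $\kappa\ge0$ and bounded stopping time $\tau$,*
$$R_\tau\le\tfrac12\log(1+\varepsilon\,\mathbb E\tau)+\Psi(\kappa\Delta),\qquad \varepsilon=\frac1{1+\kappa}+h^2,$$
*with $\kappa\Delta=0$ when $\kappa=0$. In particular:*

1. *if $\kappa=0$, then $R_n\le\frac12\log(1+n)+30$;*
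2. *if $\kappa>0$ and $\mathrm{KL}(\mathbb H\|\mathbb P^*)\le1/\kappa$, then $R_n\le\frac12\log(1+n/\kappa)+34$.*

No lower bound on the variance is assumed, and $b^*$ may lie on the boundary or arbitrarily close to it. An accurate prior keeps the regret bounded for the first $\kappa$ observations, for all candidate means.

The endpoint weight $\frac12$ cannot be increased. With weight $a$, $\kappa=0$ and $\mathbb P^*=\delta_0$, the regret is $\sum_{i=0}^{n-1}\log\frac{i+2a}{i+a}=a\log n+O(1)$.

The idea of the proof is as follows. The bet overshoots a value $v$ only while a random walk is nonnegative. That walk has drift $-|M'(v)|$ and second moment $|M''(v)|$ per step. The regret is at most the integral of $|M'(v)|$ times the occupation time of the walk. Kingman's inequality gives the leading integrand $|M''|/(2|M'|)$, whose primitive is $\frac12\log|M'|$.

**Theorem 3 (Lower bound for all e-variables).** *Let $\mathbb H\ne\delta_\mu$, and suppose that $M_{\mathbb H}$ is maximised over $[0,1]$ at $b_{\mathbb H}\in(0,1)$. Put $J_{\mathbb H}=-M_{\mathbb H}''(b_{\mathbb H})$, and let*
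$$\kappa\ge\frac4{J_{\mathbb H}\min(b_{\mathbb H},1-b_{\mathbb H})^2}.$$
*Let $V=V(X_{1:n})\ge0$ have expectation at most one under every i.i.d. law on $[0,1]$ with mean $\mu$. Then some $\mathbb P$ with $\mathrm{KL}(\mathbb H\|\mathbb P)\le1/\kappa$ satisfies*
$$n\,\mathrm{KL}_{\inf}(\mathbb P,\mu)-\mathbb E_{\mathbb P}\log V\ge\tfrac12\log(1+n/\kappa)-2 .$$

The minimax regret over this neighbourhood of $\mathbb H$ is therefore $\frac12\log(1+n/\kappa)$ up to a universal constant. The rule (2) attains it at all $n$, even against competitors that know $n$.

Taking $\mathbb H=\mathrm{Bernoulli}(1/2)$ and $\kappa=4$ shows that part 1 of Theorem 2 is also minimax up to a constant, for each $\mu$. The leading term of Theorem 1 is optimal too. To see this, take $\mathbb H=\mathrm{Bernoulli}(\mu)$ and $\kappa$ large, so that all constant bets used in the proof lie in $\mathcal B_c$.

Because Theorem 2 holds at stopping times, it also bounds the sampling effort.

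**Corollary 1 (Time to exclude a false mean).** *In Theorem 2, let $\mu\ne\mu^*$ and $\kappa\Delta<\infty$. Then $\tau_\alpha=\inf\{n:\mu\notin C_{\alpha,n}\}$ has finite mean, and*
$$\mathrm{KL}_{\inf}(\mathbb P^*,\mu)\,\mathbb E\tau_\alpha\le\log\frac1{\alpha\min(\mu,1-\mu)}+\tfrac12\log(1+\varepsilon\,\mathbb E\tau_\alpha)+\Psi(\kappa\Delta).$$

For every level-$\alpha$ sequential test, the left side is at least $\log(1/\alpha)$ [10].

## 5 Consequences for Bayesian and pseudo-Bayesian predictives

### 5.1 Mixture Dirichlet-process predictive

The MDP predictive of [1] is $(\kappa\mathbb H_{n+1|n}+n\mathbb P_n)/(\kappa+n)$, where $\mathbb H_{n+1|n}$ is a parametric posterior predictive. We allow $\mathbb H_{n+1|n}$ to be any $\mathcal F_n$-measurable law on $[0,1]$.

**Proposition 1 (Regret of the MDP predictive).** *Let $\mathbb P^*$ be arbitrary and let $\tau$ be a bounded stopping time.*

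1. *For $c<1$, the MDP predictive satisfies $R_\tau\le\frac12\log(1+\mathbb E\tau)+C_{\mu,c}(1+\kappa)$.*
2. *For $c=1$, use (2) with $\mathbb H_{n+1|n}$ in place of $\mathbb H$, and put $\rho=\max\{\min(b^*,1-b^*),\,1/(2+\mathbb E\tau)\}$. Then*
$$R_\tau\le\tfrac12\log(1+\mathbb E\tau)+\Psi\big(\kappa\{2+\log(1/\rho)\}\big)+2 .$$

Part 1 includes GRAPA, which is the case $\kappa=0$. Part 2 gives $O(\log n)$ regret uniformly in $\mathbb P^*$ and $\mu$, and at most $\frac12\log n+O(1)$ when $b^*$ is interior.

### 5.2 Empirical-likelihood predictives

We treat the two versions used in the experiments of [1]: BETEL ($r=0$) and two-point RETEL ($r=1$). Put
$$\overline{\mathbb P}_n=\frac{n\mathbb P_n+\frac r2(\delta_0+\delta_1)}{n+r},\qquad \psi(\gamma)=\log\int e^{\gamma x}\,d\overline{\mathbb P}_n(x),\qquad p_\gamma(x)=e^{\gamma x-\psi(\gamma)} .$$
Let $\gamma(u)$ solve $\psi'(\gamma)=u$. Given a prior $\pi$ on the mean, the pseudo-posterior is
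$$\Pi_n(du)\propto\prod_{i\le n}p_{\gamma(u)}(X_i)\,\pi(du),$$
with likelihood zero where there is no solution. The predictive has density $\int p_{\gamma(u)}\,\Pi_n(du)$ with respect to $\overline{\mathbb P}_n$. When BETEL is undefined, any predictive may be used.

**Proposition 2 (Regret of BETEL and RETEL).** *Let $\mathbb P^*$ be nondegenerate, and let $\pi$ have a positive Lipschitz density near $\mu^*$. Then*
$$R_\tau\le\tfrac12\log(1+\mathbb E\tau)+C$$
*for all bounded stopping times $\tau$, in each of the following cases:*

1. *BETEL or RETEL with $c<1$, where $C$ depends on $(\mathbb P^*,\pi,\mu,c)$;*
2. *RETEL with $c=1$, where $C$ depends only on $(\mathbb P^*,\pi)$.*

## 6 Discussion and limitations

A Dirichlet-process predictive with endpoint atoms attains the unrestricted growth rate, and it uses an accurate prior as well as any e-process can in the minimax sense, up to a constant. The constants have not been optimised. Our regret bounds are in expectation under i.i.d. sampling, whereas the universal portfolio has a pathwise guarantee with a smaller additive constant. We do not claim that a mixture with a tailored mixing distribution could not match Theorem 2. The constants in Proposition 2 are not uniform in $\mathbb P^*$. Finally, the proofs use the ordering of the real line and do not cover vector means.

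## References

[1] V. Kilian, S. Cortinovis and F. Caron. Asymptotically log-optimal Bayes-assisted confidence sequences for bounded means. arXiv:2605.07964, 2026.

[2] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 86, 2024.

[3] H. Flynn, M. Larsson and A. Ramdas. Asymptotic (in)consistency of the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406.

[4] P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. *COLT*, 2005.

[5] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 27, 1981.

[6] J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.

[7] Universal designs: Optimal algorithms for online D-optimal design of experiments. arXiv:2612.44108.

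[8] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 42, 1996.

[9] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 70, 2024.

[10] I. Waudby-Smith, R. Sandoval and M. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818.

[11] S. Agrawal and A. Ramdas. Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172.

[12] F. Orabona. Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821.

[13] B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 36, 1990.

[14] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.

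[15] D. Daley. Tight bounds for the renewal function of a random walk. *Ann. Probab.*, 8, 1980.

[16] J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

[17] A. Barron and T. Cover. A bound on the financial value of information. *IEEE Trans. Inf. Theory*, 34, 1988.

[18] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

## Appendix A. Proofs

### A.1 Regret and occupation times

Write $N=\mathbb E\tau$, which we may assume positive. For $v\in(0,1)$, let $g_v=\partial_v\log f_v=(f_1-f_0)/f_v$. Then
$$-\frac1{1-v}=g_v(0)\le g_v\le g_v(1)=\frac1v,\qquad \partial_vg_v=-g_v^2,\qquad f_b=f_v\{1+(b-v)g_v\}.\tag{3}$$
For $v\ne b^*$ in the interior of $\mathcal B_c$, define
$$s=\operatorname{sign}(v-b^*),\qquad\theta=|v-b^*|,\qquad\xi_v=sg_v,\qquad S_i(v)=\sum_{j=1}^i\xi_v(X_j),$$
$$m(v)=-\mathbb E\xi_v(X_1)=|M'(v)|>0,\qquad J(v)=\mathbb E[g_v(X_1)^2] .$$
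We call $v>b^*$ the *right side* and $v<b^*$ the *left side*. On each side, $dm/d\theta=J$.

Put $z_v=-\theta\xi_v$, so that $1+z_v=f_{b^*}/f_v$. By (1) and $e^{-z}\le1/(1+z)$,
$$\mathbb Ee^{\theta\xi_v}\le\mathbb E\frac1{1+z_v}\le1 .\tag{4}$$

**Lemma 1 (Integral bound on the regret).** *Let $\ell_i=M(b^*)-M(\widehat b_{i+1})$. Then $R_\tau=\mathbb E\sum_{0\le i<\tau}\ell_i$. For any events $\Omega_i$,*
$$\mathbb E\sum_{0\le i<\tau}\ell_i\mathbf 1_{\Omega_i}\le\int_{\mathcal B_c}m(v)\min\Big\{N,\ \sum_{i\ge0}\mathbb P^*\Big(\Omega_i,\ i<\tau,\ \int\xi_v\,d\mathbb Q_{i+1|i}\ge0\Big)\Big\}\,dv .$$

*Proof.* The identity follows by conditioning the $(i+1)$th log-factor on $\mathcal F_i$, since $\{i<\tau\}\in\mathcal F_i$. Next,
$$\ell_i=\int m(v)\,\mathbf 1\{s(\widehat b_{i+1}-v)>0\}\,dv .$$
The predictive objective is concave and is maximised at $\widehat b_{i+1}$. So $s(\widehat b_{i+1}-v)>0$ implies that its derivative at $v$ in direction $s$, namely $\int\xi_v\,d\mathbb Q_{i+1|i}$, is nonnegative. Sum over $i$, apply Tonelli's theorem, and use $\sum_i\mathbb P^*(i<\tau)=N$. ∎

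**Lemma 2 (Occupation time).** *Let $(S_i)$ be a random walk started at zero. Suppose its increments $\xi$ lie in $[-\beta_-,\beta_+]$, where $\beta_\pm\ge0$, and have mean $-m<0$. Let $U(x)=\sum_{i\ge0}\mathbb P(x+S_i\ge0)$. Then*
$$mU(x)\le x^++\beta_-+\frac{\operatorname{var}\xi}{2m}.\tag{5}$$
*If also $\mathbb Ee^{\theta\xi}\le1$ for some $\theta>0$, then*
$$mU(x)\le x^++\min(1,e^{\theta x})\Big(\beta_-+\beta_++\frac1\theta\Big).\tag{6}$$

*Proof.* The supremum $\overline S=\sup_{i\ge0}S_i$ has exponential tails by Hoeffding's inequality. Let $Z=\xi+\overline S$, with $\xi$ independent of $\overline S$. Conditioning on the first step shows that $Z^+$ has the law of $\overline S$.

Define $F(y)=\mathbb E(y+\overline S)^+$. For every $y$,
$$F(y)=\mathbb E(y+Z^+)^+\ge\mathbb E(y+Z)^+=\mathbb EF(y+\xi).$$
On $[0,\infty)$, $F(y)=y+\mathbb E\overline S$. Hence $\mathbb EF(y+\xi)=F(y)-m$ when $y\ge\beta_-$. Apply these two facts at $y=x+\beta_-+S_i$ and telescope. Since $F\ge0$,
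$$mU(x)\le F(x+\beta_-)\le x^++\beta_-+\mathbb E\overline S .\tag{7}$$

Comparing first and second moments in $Z=Z^+-Z^-$ gives $\mathbb EZ^-=m$ and
$$2m\,\mathbb E\overline S=\mathbb E\xi^2-\mathbb E[(Z^-)^2]\le\operatorname{var}\xi .$$
This is Kingman's inequality, and (5) follows.

Under the additional assumption, Ville's inequality gives $\mathbb P(\overline S\ge t)\le e^{-\theta t}$, so $\mathbb E\overline S\le1/\theta$. With (7), this proves (6) for $x\ge0$. From $x<0$, the walk reaches $[0,\infty)$ with probability at most $e^{\theta x}$, and it first does so at a point of $[0,\beta_+]$. The strong Markov property and (7) give (6). ∎

### A.2 Proof of Theorem 1

Let $\rho=(1-c)\min(\mu,1-\mu)$, so that $\mathcal B_c\subset[\rho,1-\rho]$. For $v,v'\in\mathcal B_c$ we have $|g_v|\le1/\rho$ and $f_{v'}/f_v\le1/\rho$. Thus $J_0=\min_{\mathcal B_c}J$ satisfies $J_0\le\rho^{-2}$ and $J\le J_0\rho^{-2}$. Also,
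$$|\partial_xg_v|=\frac1{\mu(1-\mu)f_v^2}\le L:=\frac1{\mu(1-\mu)(1-c)^2}.$$

Fix $\eta\in(0,\frac12]$ and put $w_i=(\mathcal W_1(\mathbb Q_{i+1|i},\mathbb P_i)-K/i)^+$. For $i\ge1$, Kantorovich–Rubinstein duality gives
$$\int\xi_v\,d\mathbb Q_{i+1|i}\le\frac{S_i(v)+LK}i+Lw_i .$$
If the left side is nonnegative, then either $Lw_i>\eta m(v)$ or
$$LK+S_i(v)+i\eta m(v)\ge0 .$$
The latter also holds for $i=0$. Apply Markov's inequality to the first event. Apply (5) to the second, whose walk has drift $-(1-\eta)m(v)$ and variance at most $J(v)$. The integrand in Lemma 1 is then at most
$$\min\Big\{Nm,\ \frac J{2(1-\eta)^2m}+2\Big(LK+\frac1\rho\Big)+\frac{LA_n}\eta\Big\}.\tag{8}$$

Consider one side, parametrised by $0<\theta\le\bar\theta$, and let $\theta_0=\sup\{\theta\le\bar\theta:N\theta m\le1\}$. Since $m$ increases with $\theta$, the first term of (8) integrates to at most one over $(0,\theta_0]$.

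Suppose $\theta_0<\bar\theta$, and let $m_0$ be the value of $m$ at $\theta_0$. Then $\theta_0m_0=1/N$ and $m_0\ge J_0\theta_0$, so $m_0^2\ge J_0/N$. Using $dm/d\theta=J$,
$$\int_{\theta_0}^{\bar\theta}\frac Jm\,d\theta\le\log\Big(1+\frac{J_0}{\rho^2m_0}\Big)\le\log\big(1+\rho^{-3}\sqrt N\big).$$

Add the two sides and use $(1-\eta)^{-2}\le1+6\eta$. For a constant $C$ depending only on $(\mu,c)$,
$$R_\tau\le(\tfrac12+3\eta)\log(1+N)+C(1+K)+LA_n/\eta .$$
Taking the infimum over $\eta\in(0,\frac12]$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $c=1$, and let $U_v$ be the occupation function of the walk $S_i(v)$. The endpoint atoms contribute the score
$$a(v)=\tfrac12\{\xi_v(0)+\xi_v(1)\}=s\Big(\frac1{2v}-\frac1{2(1-v)}\Big).$$

**Lemma 3 (Uniform integral estimate).** *Let $G$ be a real function that is nonincreasing in $\theta$ on each side, with $\Gamma=\int_0^1G^+(v)\,dv<\infty$. Put*
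$$x(v)=a(v)+G(v),\qquad T(v)=m(v)\min\{N,U_v(x(v))\}.$$
*Then*
$$\int_0^1T(v)\,dv\le\tfrac12\log(1+\varepsilon N)+\Psi(\Gamma)$$
*holds (i) always with $\varepsilon=1$, and (ii) with $\varepsilon=1/(1+\kappa)+h^2$ if $G(v)=\kappa\int\xi_v\,d\mathbb H$.*

*Proof.* Reflecting the observations, the candidate mean and the bets about $\frac12$, we may assume $b^*\le\frac12$. Then $a\le0$ on the left and $a\le1/(2v)$ on the right, so $\theta a\le\frac12$ everywhere. Monotonicity of $G$ gives $\theta G(v)\le\Gamma$.

By (3) and (4), both parts of Lemma 2 apply. We have $\beta_-=1/(1-v)$ on the right, $\beta_-=1/v$ on the left, and $\beta_-+\beta_+=1/v+1/(1-v)$. We bound $\int(T-G^+)$ over four regions and add $\Gamma$ at the end.

*1. Far from $b^*$.* For $v>b^*+\frac14$, put $u=1/\{8(1-v)\}\ge\frac16$. Then $\theta x\le\Gamma+\frac12-u$, and (6) gives
$$T-G^+\le10+\frac{\min(1,e^{\Gamma+1/2-u})}{1-v}.$$
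For $v<b^*/2$, put $u=b^*/(4v)\ge\frac12$. Again $\theta x\le\Gamma+\frac12-u$, and (6) gives
$$T-G^+\le\frac4{b^*}+\frac{\min(1,e^{\Gamma+1/2-u})}v .$$
For $0<u_0\le\frac12$,
$$\int_{u_0}^\infty\min(1,e^{\Gamma+1/2-u})\,\frac{du}u\le\log\frac{1+2\Gamma}{2u_0}+2 .$$
The two far ranges therefore contribute at most $2\log(1+2\Gamma)+15$ in total.

*2. Estimates near $b^*$.* It remains to treat $\theta\le\frac14$ on the right and $\theta\le b^*/2$ on the left. Throughout this range, $\theta\le\min(v,1-v)$. Define
$$\phi(\theta)=\theta\,m(b^*+\theta),\qquad0<\theta\le\tfrac14 .$$
The ratio $\phi(\theta)/\theta$ is increasing. Since $m\le1/(1-v)\le4$ on this part of the right side, $\phi(\theta)\le4\theta\le1$.

If $b^*=0$, there is no left side. If $b^*>0$, then $M'(b^*)=0$ and $|g_{b^*}|\le1/b^*$. By (3), for $t=\theta/b^*\le\frac12$,
$$(1+t)^{-2}\le\frac{J(b^*\pm\theta)}{J(b^*)}\le(1-t)^{-2}.$$
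Integration in $\theta$ gives
$$\frac\theta{1+t}\le\frac{m(b^*\pm\theta)}{J(b^*)}\le\frac\theta{1-t}.$$
Since $(1+t)/(1-t)^2\le1+10t$ on $[0,\frac12]$, it follows that for $\theta\le b^*/2$,
$$\frac{\phi(\theta)}3\le\theta\,m(b^*-\theta)\le3\phi(\theta),\qquad\frac{J(b^*-\theta)}{2m(b^*-\theta)}\le\frac1{2\theta}+\frac5{b^*}.\tag{9}$$
We split the range at
$$\theta_0=\sup\{\theta\le\tfrac14:\phi(\theta)\le1/N\},\qquad\theta_1=\sup\{\theta\le\tfrac14:\phi(\theta)\le48\varepsilon\}.$$

*3. The region $\theta\le\theta_0$.* Use $T\le Nm$, the monotonicity of $m$, and (9). The right side contributes at most $1$ and the left side at most $3$.

*4. The region $\theta_0<\theta\le\theta_1$.* On the right, $(\log\phi)'=1/\theta+J/m$. By (5),
$$(T-G^+)(b^*+\theta)\le\tfrac12(\log\phi)'(\theta)+4+\frac1{2(b^*+\theta)}-\frac1{2\theta}.$$
On the left, for $\theta\le b^*/2$, (5) and (9) give
$$(T-G^+)(b^*-\theta)\le\frac1{2\theta}+\frac7{b^*}.$$
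For $\theta\le b^*/2$, the terms $\pm1/(2\theta)$ cancel, and the sum is at most $\frac12(\log\phi)'+4+8/b^*$. For $\theta>b^*/2$, only the right side is present, and it is at most $\frac12(\log\phi)'+4$.

If the region is nonempty, then $\phi(\theta_0)=1/N$ and $\phi(\theta_1)\le48\varepsilon$. It therefore contributes at most
$$\tfrac12\log(48\varepsilon N)+5\le\tfrac12\log(1+\varepsilon N)+7 .$$

*5. The region $\theta>\max(\theta_0,\theta_1)$.* If this region is nonempty, then $\phi(\theta_1)=48\varepsilon\le1$. So we are in case (ii) and $\kappa\ge1$, which gives $\kappa\varepsilon\ge\frac12+\kappa h^2$.

Here $|z_v|\le1$ and $\mathbb Ez_v=\theta m$. Combining (4) with $1/(1+z)\ge1-z+z^2/2$ on $(-1,1]$ gives $\mathbb Ez_v^2\le2\theta m$. Write
$$d\mathbb H-d\mathbb P^*=\big(\sqrt{d\mathbb H}-\sqrt{d\mathbb P^*}\big)^2+2\sqrt{d\mathbb P^*}\big(\sqrt{d\mathbb H}-\sqrt{d\mathbb P^*}\big).$$
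By Cauchy–Schwarz,
$$\int z_v\,d\mathbb H\ge\theta m-h^2-2h\sqrt{2\theta m}\ge\tfrac12\theta m-5h^2 .$$
On both sides, $\theta m\ge\phi(\theta)/3\ge16\varepsilon\theta/\theta_1$. Since $\theta G=-\kappa\int z_v\,d\mathbb H$,
$$\theta x\le\tfrac12+5\kappa h^2-8\kappa\varepsilon\frac\theta{\theta_1}\le-3\kappa\varepsilon\frac\theta{\theta_1}\le-\frac\theta{\theta_1}.$$
Now (6) gives $T\le3e^{-\theta/\theta_1}/\theta$. The two sides together contribute at most $6/e<3$.

The constants in steps 1, 3, 4 and 5 sum to $15+4+7+3<30$, which proves the lemma. ∎

To prove Theorem 2, assume $\kappa\Delta<\infty$, since otherwise there is nothing to show. Take $G(v)=\kappa\int\xi_v\,d\mathbb H$. This is the derivative of the concave function $\kappa M_{\mathbb H}$ in the direction away from $b^*$. It is therefore nonincreasing in $\theta$, and $\int G^+=\kappa\Delta$. For the predictive (2),
$$(\kappa+1+i)\int\xi_v\,d\mathbb Q_{i+1|i}=S_i(v)+a(v)+G(v).$$
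Lemma 1 and Lemma 3(ii) give the main inequality.

When $\kappa=0$, the predictive does not depend on $\mathbb H$, so taking $\mathbb H=\mathbb P^*$ gives part 1. In part 2, $\varepsilon\le2/\kappa$ and $\kappa\Delta\le1$, and $\frac12\log2+\Psi(1)<34$. ∎

### A.4 Proof of Theorem 3

Let $g=g_{b_{\mathbb H}}$, so that $\int g\,d\mathbb H=0$ and $\int g^2\,d\mathbb H=J_{\mathbb H}$. Define $d\mathbb P^\circ=d\mathbb H/f_{b_{\mathbb H}}$. By (3), $\int f_b\,d\mathbb P^\circ=1$ for all $b$. Taking $b=\mu$ and $b=1$ shows that $\mathbb P^\circ$ is a probability measure with mean $\mu$.

Let $\delta=(\kappa J_{\mathbb H})^{-1/2}$. For $|t|\le\delta$, define
$$d\mathbb P^{(t)}=f_{b_{\mathbb H}+t}\,d\mathbb P^\circ=(1+tg)\,d\mathbb H .$$
The condition on $\kappa$ ensures that $b_{\mathbb H}+t\in(0,1)$ and $|tg|\le\frac12$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$,
$$\mathrm{KL}(\mathbb H\|\mathbb P^{(t)})\le t^2J_{\mathbb H}\le1/\kappa .$$

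The measure $d\nu=V\,d(\mathbb P^\circ)^{\otimes n}$ has mass at most one. Comparing with the constant bet $b_{\mathbb H}+t$,
$$n\,\mathrm{KL}_{\inf}(\mathbb P^{(t)},\mu)-\mathbb E_{\mathbb P^{(t)}}\log V\ge\mathrm{KL}\big((\mathbb P^{(t)})^{\otimes n}\,\|\,\nu\big)\ge0 .$$
Let $t$ be uniform on $[-\delta,\delta]$. The average of the middle term is at least the mutual information $I(t;X_{1:n})$.

The estimator $\hat t=(nJ_{\mathbb H})^{-1}\sum_ig(X_i)$ is unbiased for $t$, with variance at most $3/(2nJ_{\mathbb H})$. The Gaussian bound on the differential entropy of $t-\hat t$ gives
$$I(t;X_{1:n})\ge\log(2\delta)-\tfrac12\log\frac{3\pi e}{nJ_{\mathbb H}}=\tfrac12\log\frac{4n}{3\pi e\kappa}\ge\tfrac12\log\frac n\kappa-1 .$$
Hence some $t$ has regret at least $\max\{0,\frac12\log(n/\kappa)-1\}$, which is at least $\frac12\log(1+n/\kappa)-2$. ∎

### A.5 Proof of Corollary 1

Every factor is at most $1/\min(\mu,1-\mu)$, so $W_{\tau_\alpha\wedge n}\le1/\{\alpha\min(\mu,1-\mu)\}$. Theorem 2 gives the stated inequality for $\tau_\alpha\wedge n$. Its left side is linear in $\mathbb E(\tau_\alpha\wedge n)$ with positive slope, and its right side is logarithmic. So these expectations are bounded, and monotone convergence completes the proof. ∎

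### A.6 Proof of Proposition 1

For part 1, $\mathcal W_1(\mathbb Q_{i+1|i},\mathbb P_i)\le\kappa/(\kappa+i)$. Theorem 1 applies with $K=\kappa$ and $A_n=0$.

For part 2, assume by reflection that $b^*\le\frac12$. Set $G(v)=\kappa/\max(v,\rho)$ on the right and $G(v)=\kappa/(1-v)$ on the left. This function is nonincreasing in $\theta$, and $\Gamma\le\kappa\{2+\log(1/\rho)\}$.

By (3), $\kappa\int\xi_v\,d\mathbb H_{i+1|i}\le G(v)$ unless $b^*<v<\rho$. That interval is nonempty only if $\rho=1/(2+N)$. On it $m\le2$, so it contributes at most $2N\rho\le2$ in Lemma 1. Lemma 3(i) bounds the rest. ∎

### A.7 Proof of Proposition 2

Unless stated otherwise, the positive constants $C,c_0,c_1,K$ in this section depend only on $(\mathbb P^*,\pi)$. Let $\sigma^2>0$ be the variance of $\mathbb P^*$. Choose $\delta>0$ such that $[\mu^*-2\delta,\mu^*+2\delta]\subset(0,1)$ and the prior density, also written $\pi$, is Lipschitz and bounded away from zero there.

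**Lemma 4 (Relative error of the pseudo-predictive).** *There are events $\Omega_n\in\mathcal F_n$ with $\mathbb P^*(\Omega_n^c)\le Ce^{-c_1n}$, on which*
$$\big|d\mathbb Q_{n+1|n}/d\overline{\mathbb P}_n-1\big|\le K/n\le\tfrac12 .$$

*Proof.* Take $\Omega_n=\varnothing$ for $n$ below a sufficiently large constant. Otherwise take
$$\Omega_n=\{|\psi'(0)-\mu^*|\le\delta,\ \psi''(0)\ge\sigma^2/2\}.$$
Hoeffding's inequality for the first two empirical moments gives the probability bound.

Since $\psi$ is the log-moment generating function of a law on $[0,1]$, we have $|\psi'''|\le\psi''\le1$. On $\Omega_n$, for $|\gamma|\le\delta$, it follows that $\psi''(\gamma)\ge2c_0$ for some $c_0>0$ and that $|\psi'(\gamma)-\mu^*|\le2\delta$.

The log-likelihood $\Lambda(\gamma)=\gamma\sum_iX_i-n\psi(\gamma)$ is concave, with $\Lambda(0)=0$ and $|\Lambda'(0)|\le1$. For $|\gamma|\le\delta$, Taylor's theorem gives
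$$-1-n\gamma^2\le\Lambda(\gamma)\le1-c_0n\gamma^2,\qquad|\Lambda(\gamma)-\Lambda(-\gamma)|\le2|\gamma|+n|\gamma|^3 .$$
For large $n$, concavity then gives $\Lambda(\gamma)\le1-c_0n\delta^2$ whenever $|\gamma|>\delta$.

On $[-\delta,\delta]$, the unnormalised posterior density of $\gamma$ is $q=e^\Lambda\,\pi(\psi')\psi''$. The factor $\pi(\psi')\psi''$ is Lipschitz and bounded above and away from zero, uniformly in $n$. Hence $\int_{-\delta}^\delta q\ge1/(C\sqrt n)$, and
$$q(\gamma)\le Ce^{-c_0n\gamma^2},\qquad|q(\gamma)-q(-\gamma)|\le C(|\gamma|+n|\gamma|^3)e^{-c_0n\gamma^2}.$$
Integrating these bounds gives
$$\Big|\int_{|\gamma|\le\delta}\gamma\,d\Pi_n\Big|+\int_{|\gamma|\le\delta}\gamma^2\,d\Pi_n\le\frac Cn,\qquad\Pi_n(|\gamma|>\delta)\le C\sqrt n\,e^{-c_0n\delta^2}.$$

For $|\gamma|\le\delta$, we have $p_\gamma(x)=1+\gamma\{x-\psi'(0)\}+O(\gamma^2)$ uniformly in $x\in[0,1]$. For all $\gamma$, we have $p_\gamma\le2n+2$ on the support of $\overline{\mathbb P}_n$, because each atom has mass at least $1/(2n+2)$. Integrating $p_\gamma$ against $\Pi_n$ proves the lemma. ∎

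*Part 1.* On $\Omega_i$, $\mathcal W_1(\mathbb Q_{i+1|i},\mathbb P_i)\le(K+1)/i$. Apply Theorem 1 with $K+1$ in place of $K$. Then $A_n\le\sum_i\mathbb P^*(\Omega_i^c)$ is bounded, but the stated form of Theorem 1 leaves a term of order $\sqrt{\log(1+N)}$. To remove it, treat the rounds outside $\Omega_i$ separately.

Each $\ell_i$ is at most $\log[1/\{(1-c)\min(\mu,1-\mu)\}]$, so those rounds have bounded total expected cost. Now replace $\mathbb Q_{i+1|i}$ by $\mathbb P_i$ on $\Omega_i^c$, for $i\ge1$. The modified sequence has $A_n=0$ and makes the same bets on $\Omega_i$. Since all $\ell_i$ are nonnegative, Theorem 1 applied to the modified sequence bounds the remaining rounds by $\frac12\log(1+N)+C_{\mu,c}(2+K)$.

*Part 2.* First consider a round in which $\Omega_i$ holds and $\int\xi_v\,d\mathbb Q_{i+1|i}\ge0$. Let $y_\pm=\int\xi_v^\pm\,d\overline{\mathbb P}_i$. Lemma 4 gives
$$(1+K/i)\,y_+\ge(1-K/i)\,y_- .$$
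By (3), $\min(y_+,y_-)\le2$. So if $y_->y_+$, then $y_+\le2$ and $y_--y_+\le8K/i$. In either case,
$$S_i(v)+a(v)=(i+1)(y_+-y_-)\ge-16K .$$
By Lemma 1 and Lemma 3(i) with $G\equiv16K$, the rounds in which $\Omega_i$ holds contribute at most $\frac12\log(1+N)+\Psi(16K)$.

For the other rounds, we bound $\ell_i$ deterministically. Let $\omega_i$ be the smaller of the masses that $\mathbb Q_{i+1|i}$ puts on $0$ and $1$. By (3), $\int g_v\,d\mathbb Q_{i+1|i}$ is positive for $v<\omega_i$ and negative for $v>1-\omega_i$. Hence $\widehat b_{i+1}\in[\omega_i,1-\omega_i]$ and $\ell_i\le\log(1/\omega_i)$.

It remains to bound $\omega_i$ from below. For $\gamma=\gamma(u)$, convexity of $\psi$ and the endpoint atoms give
$$\gamma u\ge\psi(\gamma)\ge\gamma^+-\log(2i+2).$$
Thus $|u-\mu^*|\le\delta$ implies $|\gamma(u)|\le C\log(2i+2)$, and so $p_{\gamma(u)}\ge(2i+2)^{-C}$ on $[0,1]$. Also, $p_\gamma\le2i+2$ at every atom, for all $\gamma$. Therefore
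$$\omega_i\ge\pi([\mu^*-\delta,\mu^*+\delta])\,(2i+2)^{-(C+1)(i+1)} .$$
After enlarging $C$, these rounds contribute at most
$$C\sum_{i\ge0}(i+1)\log(i+2)\,e^{-c_1i}<\infty .$$
This bound does not depend on $\mu$, which completes the proof. ∎
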